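# Hidden Clusters: The Sample Complexity of Density-Based Clustering under a Cheeger Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can density-based clustering avoid the curse of dimensionality when the clusters have irregular shapes but are otherwise ideal? We consider two clusters in $\mathbb R^d$, each with Cheeger constant at least $1/\sigma$, separated by an empty gap of width $\Delta\ge\sigma$. A simple skeleton procedure recovers them from $C\max\{1,(C\sigma\sqrt d/\Delta)^d\}$ observations. We prove that every method needs $(c\sigma\sqrt{d/\log d}/\Delta)^d$ observations, even if it is given their labels. The same bound holds for the number of knots of any successful skeleton. The sample size remains exponential in the ambient dimension when the clusters are manifolds, their Cheeger constants have the largest order their dimension allows, and the gap is $99\%$ of the diameter of the data. The hard examples are random images of arithmetic quotients of a product of hyperbolic planes.

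## 1 Introduction

Density-based clustering regards a cluster as a connected region of high density (Hartigan, 1975). Unlike $k$-means and model-based clustering, it does not restrict the shape of a cluster. The price is that its general guarantees require a sample size exponential in the dimension (Chaudhuri et al., 2014; Wang et al., 2019).

A long line of work builds clusters by merging many prototypes (Wong, 1982; Wei and Chen, 2021; Qiao et al., 2026). The skeleton clustering of Wei and Chen (2021) was designed to be dimension-free. It summarizes the data by $k$ knots and weights each pair of neighboring knots by a quantity such as the *Face density*, the integral of the density over their common Voronoi face. For given knots, Wei and Chen show that these weights can be estimated at rates that depend little on the dimension. This leaves open whether the clusters themselves can be found with few knots and few observations.

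Existing lower bounds do not answer this question for well-formed clusters. Chaudhuri et al. (2014), Wang et al. (2019) and Balakrishnan et al. (2013) study the difficulty of detecting a dip in the density. Kiani et al. (2024) obtain hardness of learning from long space-filling curves, which can be cut almost for free. Neither kind of example has clusters that are hard to cut and separated by a wide empty gap.

There are also reasons to expect such clusters to be easy. Sharply concentrated clusters can be found in high dimensions (Rinaldo and Wasserman, 2010). Components with good isoperimetry can be separated with polynomially many observations when their *means* are far apart (Kothari et al., 2018; Liu and Li, 2022). Under a Gaussian measure, Lipschitz functions can be learned with subexponentially many observations (Bizeul and Klartag, 2025).

We show that this expectation fails. Suppose each cluster has Cheeger constant at least $1/\sigma$ and the gap is $\Delta\ge\sigma$. Then the minimax sample size $n^*$ satisfies

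$$
\Big(\frac{c\,\sigma\sqrt{d/\log d}}{\Delta}\Big)^{d}\;\le\; n^*\;\le\; C\max\Big\{1,\Big(\frac{C\sigma\sqrt d}{\Delta}\Big)^{d}\Big\}. \tag{1}
$$

Such a cluster has root mean square radius at most $2\sigma\sqrt d$, so the upper bound is the cost of covering a ball at resolution $\Delta$. That bound is routine. Our contribution is the lower bound, which says that no method improves on covering by more than a factor of order $\sqrt{\log d}$ in the gap.

The idea is as follows. We look for a manifold that is hard to cut, yet so large that the observations do not visit the same neighborhood twice. Expander graphs have both properties, but they are one-dimensional and only reach gaps of order $\sigma$. We use quotients of a product of $m$ hyperbolic planes, whose spectral gap is of order $m$ however large their volume is. We map two copies into $\mathbb R^d$ by Gaussian fields with a finite range of dependence, and keep the images apart with the Lovász local lemma.

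Several ingredients have precedents. Arithmetic manifolds as expanders and thick random embeddings both appear in Gromov and Guth (2012), following Kolmogorov and Barzdin. Portnoy (2023) uses the local lemma for such embeddings, and Adler et al. (2018) study embeddings by Gaussian fields.

*Outline.* Section 2 describes the model and a skeleton procedure. Section 3 constructs the hard clusters. Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Clustering Framework

Throughout, $d\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Well-Connected Clusters

Let $Q$ be a probability measure on a metric space and let $A^r$ be the open $r$-neighborhood of $A$. Set $Q^+(A)=\liminf_{r\downarrow0}Q(A^r\setminus A)/r$. We call $Q$ *$\sigma$-connected* if

$$
Q^+(A)\ge\sigma^{-1}\min\{Q(A),1-Q(A)\}\qquad\text{for all Borel sets }A .
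$$

This is Cheeger's condition, the continuous form of the conductance criterion for a good cluster (Kannan et al., 2004).

The condition has a direct meaning for skeletons. Suppose $Q$ has a continuous, compactly supported density and $A$ is the union of the Voronoi cells of a group of knots. Then $Q^+(A)$ is the sum of the Face densities of the edges leaving that group. So no skeleton of a $\sigma$-connected cluster has a sparse cut.

We use three standard consequences (see Bobkov and Houdré, 1997). First, an $L$-Lipschitz image of a $\sigma$-connected measure is $L\sigma$-connected. Second, integrating the definition gives

$$
Q(A^r\setminus A)\ge \frac r\sigma\min\{Q(A),1-Q(A^r)\}. \tag{2}
$$

Third, Cheeger's inequality $\operatorname{Var}f\le4\sigma^2\mathbb E|\nabla f|^2$, applied to the coordinates of $X\sim Q$, gives

$$
\mathbb E|X-\mathbb EX|^2\le4\sigma^2d. \tag{3}
$$

If $Q$ is supported on a compact submanifold, the gradient may be taken along it. In that case $d$ in (3) can be replaced by the dimension of the submanifold.

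Let $Y$ be uniform on $\{1,2\}$, and let $X\sim P_a$ given $Y=a$. We observe independent copies $X_1,\dots,X_n$ of $X$ and consider the following conditions.

- **(C1)** $P_1$ and $P_2$ are $\sigma$-connected.
- **(C2)** Their supports are at distance at least $\Delta$, where $\Delta\ge\sigma$.

A clustering method returns a labeling $\hat\ell$ of $\mathbb R^d$. For two fresh draws $(X,Y)$ and $(X',Y')$, its *Rand error* is

$$
R(\hat\ell)=\mathbb P\big(\mathbf 1\{\hat\ell(X)=\hat\ell(X')\}\ne\mathbf 1\{Y=Y'\}\,\big|\,\hat\ell\big).
$$

Guessing gives $1/2$. Let $n^*=n^*(d,\sigma,\Delta)$ be the smallest $n\ge1$ for which some method has $\mathbb ER(\hat\ell)\le1/4$ under every pair satisfying (C1) and (C2). The method may know $\sigma$ and $\Delta$ and may use unlimited computation.

### 2.2 A Skeleton Procedure

Because the gap is empty, an unweighted skeleton is enough for the upper bound.

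> **Algorithm 1.** *Input:* observations $X_1,\dots,X_n$ and the gap $\Delta$.
> 1. **Knot construction.** Take a maximal subset of the observations with pairwise distances greater than $\Delta/5$.
> 2. **Edge construction.** Join two knots if their distance is less than $\Delta$.
> 3. **Knot segmentation.** Split the graph into its connected components.
> 4. **Labeling.** Label each point of $\mathbb R^d$ by the component of its nearest knot.

## 3 Hidden Clusters Construction

Two natural constructions cannot give (1). By (3), a $\sigma$-connected curve or surface has radius $O(\sigma)$, so it is easy to isolate once $\Delta\gg\sigma$. A $\sigma$-Lipschitz image of a $d$-dimensional Gaussian has too few degrees of freedom, since its Hermite expansion of degree $O(\sigma^2d/\Delta^2)$ approximates it within $\Delta/10$. We need a base space with large dimension, large spectral gap and arbitrarily large volume.

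### 3.1 Base Manifold

Let $\mathbb H$ be the hyperbolic plane of curvature $-1$, and give $\mathbb H^m$ the product Riemannian metric. We also use the smaller distance $\operatorname{dist}_\infty(x,y)=\max_i\operatorname{dist}_{\mathbb H}(x_i,y_i)$. Both distances descend to a quotient by a group acting on each factor. We call a $\operatorname{dist}_\infty$-ball $D(x,t)$ a *polydisc*. Its volume is at most $(\pi e^t)^m$.

**Lemma 1 (Base Manifold).** *Let $m\ge8$ be a power of two and let $V_0\ge m^{Cm}$. There is a compact connected manifold $M=\Gamma\backslash\mathbb H^m$ such that*

1. *its volume $V$ satisfies $V_0\le V\le11^mV_0$;*
2. *every polydisc of radius $3$ in $\mathbb H^m$ maps injectively to $M$;*
3. *the first nonzero eigenvalue of its Laplacian satisfies $\lambda_1\ge3m/16$.*

The factor $m$ in part 3 is essential. On a product of $m$ compact surfaces, a function can vary in one factor only, so the gap does not grow with $m$. On $M$, a nonconstant function has to vary in every factor.

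To pass from the spectral gap to connectivity we use the dimension-free form of Buser's inequality (Ledoux, 2004, Theorem 5.2):

$$
\operatorname{Ric}\ge-1\ \text{ and }\ \lambda_1\ge1\quad\Longrightarrow\quad\text{the normalized volume is }C\lambda_1^{-1/2}\text{-connected}. \tag{4}
$$

This holds on every compact connected Riemannian manifold. It applies to $M$, whose Ricci curvature is $-1$.

### 3.2 Random Embedding

Fix a smooth function $\psi:[0,\infty)\to[0,\infty)$ that is constant near $0$, positive on $[0,1)$ and zero elsewhere. Normalize it so that $\phi(x)=\psi(\operatorname{dist}_{\mathbb H}(x,\cdot))$ is a unit vector of $L^2(\mathbb H)$. For $x\in M$ define

$$
\Psi(x)=\phi(x_1)\otimes\cdots\otimes\phi(x_m).
$$

By part 2 of Lemma 1, this is a well-defined nonnegative unit vector of $L^2(M)$ supported on $D(x,1)$. Let $W_1,\dots,W_d$ be independent white noises on $M$, and let $g$ be the smooth version of the field

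$$
g(x)=d^{-1/2}\big(W_1(\Psi(x)),\dots,W_d(\Psi(x))\big).
$$

Then $g(x)\sim N(0,I_d/d)$, and $g(x)$ depends only on the noise in $D(x,1)$.

**Lemma 2 (Local Lipschitz Bound).** *There is an absolute constant $L\ge1$ such that, if $m\log m\le d$, then for every Riemannian unit ball $B(z,1)\subset M$,*

$$
\mathbb P\Big(\sup_{x\in B(z,1)}\|Dg(x)\|_{\rm op}>L\Big)\le e^{-20d}.
$$

Our clusters are built from the images of the normalized volume of $M$ under two independent copies $g_1,g_2$ of this field.

## 4 Minimax Theory

### 4.1 Performance Guarantee for the Skeleton

**Theorem 1 (Rand Error Guarantee).** *Assume (C1) and (C2). Suppose that each $P_a$ puts mass at least $1-\tau$ on a union of $N$ sets of diameter at most $\Delta/5$. Then Algorithm 1 satisfies*

$$
\mathbb ER(\hat\ell)\le32\,(\tau+N/n).
$$

*In particular, $n^*\le256\max\{1,(960\,\sigma\sqrt d/\Delta)^d\}$.*

Theorem 1 is a variant of the classical analysis of clustering by unions of balls (Cuevas et al., 2000). Condition (C1) takes the place of a lower bound on the density.

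### 4.2 Lower Bound for All Methods

Our main theorem applies to the easier problem in which the labels $Y_1,\dots,Y_n$ are also observed.

**Theorem 2 (Sample Size Lower Bound).** *Let $\Delta\ge\sigma$ and*

$$
1\le n\le\Big(\frac{c\,\sigma\sqrt{d/\log d}}{\Delta}\Big)^d. \tag{5}
$$

*For every classifier trained on $n$ labeled observations, possibly randomized, there is a pair $P_1,P_2$ satisfying (C1) and (C2) under which it misclassifies a fresh observation with probability at least $0.4$. The pair can be taken to have compactly supported Lipschitz densities.*

A clustering method and one labeled point $(X',Y')$ give a classifier: predict $Y'$ exactly when $\hat\ell(X)=\hat\ell(X')$. Its error probability is $\mathbb ER(\hat\ell)$. So Theorems 1 and 2 together give (1), after decreasing $c$.

Thus $\log n^*=(1+o(1))\,d\log(\sigma\sqrt d/\Delta)$ as $d\to\infty$, whenever $\sigma\sqrt d/\Delta$ grows faster than every power of $\log d$. At the other end of the range, $n^*$ falls from at least $2^d$ at $\Delta=c\sigma\sqrt{d/\log d}$ to at most $256$ at $\Delta=C\sigma\sqrt d$.

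**Corollary 1 (Number of Knots).** *Let $\Delta\ge\sigma$. There is a pair satisfying (C1) and (C2) for which every nearest-knot rule with*

$$
k\le\big(c\sigma\sqrt{d/\log d}/\Delta\big)^d
$$

*knots misclassifies at least $30\%$ of the population. This holds wherever the knots are placed and however they are split into two groups.*

Corollary 1 is consistent with the rates of Wei and Chen (2021), such as the rate $\sqrt{k/n}$ for their Voronoi density. The dimension enters through $k$. With fewer knots, no choice of edge weights or linkage recovers the clusters, even from infinite data.

### 4.3 Clusters That Look Like Noise

If the gap exceeds the diameter of both clusters, thresholding pairwise distances recovers them. The next theorem shows that this condition cannot be relaxed by any constant factor.

**Theorem 3 (Gap Close to the Diameter).** *For every $\eta\in(0,1/2)$ there is $c_\eta>0$ with the following property. Let $m\ge8$ be a power of two with $m\log m\le c_\eta d$. There is a random pair $(P_1,P_2)$ such that, almost surely,*

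1. *each $P_a$ is supported on a compact $2m$-dimensional submanifold of $\mathbb R^d$ and is $C/\sqrt m$-connected;*
2. *the supports are at distance at least $\sqrt2-\eta$, and their union has diameter at most $\sqrt2+\eta$.*

*Moreover, fix $n\le e^{c_\eta d}$ and any labels $a_1,\dots,a_n$. Draw the pair, and then draw $X_i\sim P_{a_i}$ independently. The law of $(X_1,\dots,X_n)$ is within total variation distance $e^{-c_\eta d}$ of $N(0,I_d/d)^{\otimes n}$.*

A typical cluster here has root mean square radius about $1$. By the manifold form of (3), its connectivity is the best possible for its dimension, up to a constant. Yet every statistic of the sample, including every weighted skeleton and dendrogram, has almost the same law as for Gaussian noise. The bound is exponential in the *ambient* dimension even when $m$ is fixed.

Products of these examples reach into the range of gaps where the lower bound in (1) is empty.

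**Corollary 2 (Wider Gaps).** *Let $s$ be an integer with $C\log d\le s\le d$. If $\sigma\le\Delta\le c\sigma\sqrt{d/\log s}$, then $n^*\ge e^{cs}$. In particular, $n^*$ is superpolynomial in $d$ when $\Delta\le c\sigma\sqrt{d/\log\log d}$.*

## 5 Conclusion

We have determined the sample complexity of recovering well-connected density clusters, up to a factor of order $\sqrt{\log d}$ in the gap. It is the covering number of a ball, and a simple skeleton attains it. A dimension-free guarantee for irregular clusters therefore needs more than large Face densities within clusters and an empty gap between them.

Two questions remain. First, we have not removed the factor $\sqrt{\log d}$. In particular, we do not know whether $n^*$ is polynomial in $d$ when $\Delta=\varepsilon\sigma\sqrt d$ for a small fixed $\varepsilon$. Second, the simulations of Wei and Chen (2021) add independent noise to a signal with a small covering number. Our examples do not have this structure, and our lower bounds leave room for a dimension-free guarantee in that model.

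## Appendices

### A Proofs for the Construction

**Proof of Lemma 1.** Let $F$ be the maximal real subfield of the $4m$-th cyclotomic field, with ring of integers $\mathbb Z_F$. It is totally real of degree $m$, it is unramified at odd primes, and its discriminant is $d_F=2^{m-1}m^m$.

Let $\mathcal B$ be the quaternion algebra over $F$ ramified at exactly two places, a prime $\mathfrak p_2$ above $2$ and a prime $\mathfrak p_3$ above $3$. It is a division algebra, split at all $m$ real places. Let $\mathcal O$ be a maximal order and $\mathcal O^1$ its group of elements of reduced norm one. We use three published facts.

- **Covolume** (Voight, 2021, Chapters 38–39). The real places embed $\mathcal O^1$ as a cocompact lattice in $\mathrm{SL}_2(\mathbb R)^m$, and
$$
\operatorname{vol}(\mathcal O^1\backslash\mathbb H^m)=2\pi^{-m}\zeta_F(2)\,d_F^{3/2}(N\mathfrak p_2-1)(N\mathfrak p_3-1).
$$
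- **Strong approximation** (Voight, 2021, Chapter 28). For each prime $q\ge5$, reduction modulo $q$ maps $\mathcal O^1$ onto $\mathrm{SL}_2(\mathbb Z_F/q)$. We denote the kernel by $\Gamma(q)$.
- **Selberg's bound over $F$** (Jacquet and Langlands, 1970, with Gelbart and Jacquet, 1978; see also the introduction of Kelmer and Sarnak, 2009). Let $\Gamma$ be a congruence subgroup of $\mathcal O^1$. If $f$ is a nonconstant joint eigenfunction of the $m$ partial Laplacians on $\Gamma\backslash\mathbb H^m$, then each of its $m$ eigenvalues is at least $3/16$.

We take $M=\Gamma(q)\backslash\mathbb H^m$ for a suitable prime $q\ge5$.

*Volume.* Since $\zeta_F(2)\le2^m$, the covolume of $\mathcal O^1$ is at most $m^{Cm}$. The index of $\Gamma(q)$ is $q^{3m}\prod_{\mathfrak q\mid q}(1-N\mathfrak q^{-2})$, which lies between $(3/4)^mq^{3m}$ and $q^{3m}$. Since $-1\notin\Gamma(q)$, the volume of $M$ is the covolume times half this index.

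The volume is therefore at most $m^{Cm}$ for $q=5$. By Bertrand's postulate, it grows by a factor at most $(32/3)^m\le11^m$ from one prime to the next. The smallest $q$ with volume at least $V_0$ gives part 1.

*Injectivity.* Let $\gamma\in\Gamma(q)$ with $\gamma\ne1$. Then
$$
2-\operatorname{trd}\gamma=\operatorname{nrd}(\gamma-1)\in q^2\mathbb Z_F,
$$
and this element is nonzero because $\mathcal B$ is a division algebra. A nonzero algebraic integer has a conjugate of absolute value at least $1$. So in some factor $|\operatorname{tr}\gamma|\ge q^2-2\ge23$. In that factor $\gamma$ moves every point by at least $2\operatorname{arccosh}(23/2)>6$. Hence $\Gamma(q)$ acts freely and part 2 holds.

*Spectral gap.* The Laplacian is the sum of the $m$ commuting partial Laplacians, and $L^2(M)$ has a basis of joint eigenfunctions. Selberg's bound gives part 3. ∎

**Proof of Lemma 2.** The map $\phi:\mathbb H\to L^2(\mathbb H)$ is smooth and equivariant under isometries. So $\|D\phi(x)v\|=\alpha|v|$ for an absolute constant $\alpha>0$, and the second covariant derivative of $\phi$ is bounded. Since $\|\phi\|=1$, we also have $D\phi(x)v\perp\phi(x)$.

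By the product rule, $D\Psi(x)v$ is a sum of $m$ orthogonal terms of norms $\alpha|v_i|$. Differentiating once more and using the triangle inequality, we obtain

$$
\|D\Psi(x)v\|=\alpha|v|,\qquad \|\nabla^2\Psi(x)(v,w)\|\le C\sum_{i,j}|v_i||w_j|\le Cm|v||w|. \tag{6}
$$

For $x\in B(z,1)$ and unit vectors $v\in T_xM$ and $u\in\mathbb R^d$, let $Z(x,v,u)=\sqrt d\,\langle u,Dg(x)v\rangle$. This is a centered Gaussian process of variance $\alpha^2$. By (6), its canonical distance is at most

$$
\alpha|u-u'|+\alpha|v-v'|+Cm\operatorname{dist}(x,x'),
$$

where $v'$ is moved to $T_xM$ by parallel transport.

The exponential map at $z$ is $2$-Lipschitz on the unit ball, because the sectional curvatures lie in $[-1,0]$. The metric entropy of the index set at scale $t\le2\alpha$ is therefore at most $d\log(C/t)+4m\log(Cm/t)$. Since $m\log m\le d$, Dudley's bound gives $\mathbb E\sup Z\le C\sqrt d$. The Borell–TIS inequality (Adler and Taylor, 2007) then gives, for $L\ge C$,

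$$
\mathbb P(\sup Z>L\sqrt d)\le\exp\{-(L-C)^2d/(2\alpha^2)\}.
$$

Take $L$ large enough. ∎

### B Proof of the Performance Guarantee

**Proof of Theorem 1.** Put $r=\Delta/5$. By (C2), each component of the graph consists of knots from a single cluster. Let $U_j$ be the set of points within distance $2r$ of the $j$th component, and let $U=\bigcup_jU_j$.

Distinct sets $U_j$ are at distance at least $\Delta-4r=r$. Every point of $U_j$ receives label $j$. No $U_j$ meets both supports.

Let $\beta_a=P_a(U^c)$. If $A$ is a union of some of the sets $U_j$, then $A^r\setminus A\subset U^c$. Since $r/\sigma\ge1/5$, inequality (2) gives

$$
\min\{P_a(A),P_a(U\setminus A)\}\le5\beta_a. \tag{7}
$$

Suppose $\beta_a<1/16$. Then some $U_j$ has mass greater than $5\beta_a$. Otherwise, adding the sets one at a time would give a union $A$ with $5\beta_a<P_a(A)\le10\beta_a$. The remaining sets would have mass at least $1-11\beta_a>5\beta_a$, contradicting (7). Applying (7) to this $U_j$ gives $P_a(U_j)\ge1-6\beta_a$.

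If both $\beta_a<1/16$, the two sets found in this way are distinct, so $R(\hat\ell)\le6(\beta_1+\beta_2)$. In all cases, therefore, $R(\hat\ell)\le16(\beta_1+\beta_2)$.

We may take the $N$ sets in the statement to be disjoint. Every observation is within $r$ of a knot, so any of these sets that contains an observation lies in $U$. A set of $P_a$-mass $p$ contains no observation with probability at most $e^{-np/2}$, and $pe^{-np/2}\le1/n$. Thus $\mathbb E\beta_a\le\tau+N/n$, which proves the first claim.

By (3), the ball of radius $32\sigma\sqrt d$ about the mean of $P_a$ has mass at least $255/256$. Write $\kappa=\sigma\sqrt d/\Delta$. If $\kappa\le1/320$, this ball has diameter at most $r$ and we take $N=1$. Otherwise it is covered by $N\le(1+640\kappa)^d\le(960\kappa)^d$ balls of diameter $r$. Taking $\tau=1/256$ and $n=256N$ gives $\mathbb ER(\hat\ell)\le1/4$. ∎

### C Proofs of the Lower Bounds

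We use the following estimate. A Riemannian ball of radius $\rho/2\le1$ in $M$ is embedded and nonpositively curved. Its volume is thus at least that of the Euclidean ball, and hence at least $(\rho/\sqrt{2m})^{2m}$. So a maximal $\rho$-separated set $\mathcal Z\subset M$ satisfies

$$
|\mathcal Z|\le V\,(\sqrt{2m}/\rho)^{2m}. \tag{8}
$$

**Proof of Theorem 2.** The event that the two images are well separated will have very small probability. We show that the event that the classifier succeeds has much smaller probability.

*Step 1: Parameters.* Let $m$ be the largest power of two with $m\le d/\log d$. Put

$$
\delta=\frac{C_1\Delta}{\sigma\sqrt m},\qquad \rho=\delta/L,\qquad T=e^{5d},\qquad V_0=T^{-6}(6\delta)^{-d},
$$

where $C_1\ge1$ is the absolute constant from Step 3.

We have $\delta\ge d^{-1/2}$, and (5) implies $1\le n\le(\sqrt2C_1c/\delta)^d$. So a small enough $c$ forces $\delta$ to be as small, and $d$ as large, as any absolute constants we need. Since $m^{Cm}\le e^{Cd}$, it also ensures

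$$
V_0\ge\max\{m^{Cm},\,T^3,\,20Tn\}.
$$

Take $M$ from Lemma 1, so that $V_0\le V\le TV_0$. Let $\mathcal Z$ be a maximal $\rho$-separated subset of $M$. For large $d$, we have $(\sqrt{2m}/\rho)^{2m}\le d^{4m}\le e^{4d}$, and a polydisc of radius $5$ has volume at most $e^d$. The packing argument behind (8) then gives

$$
|\mathcal Z|\le TV,\qquad |\mathcal Z\cap D(x,4)|\le T\quad\text{for all }x\in M. \tag{9}
$$

*Step 2: Separating the images.* Let $g_1,g_2$ be independent copies of $g$. For $a\in\{1,2\}$ and $z,z'\in\mathcal Z$, define the bad events

$$
E_{a,z}=\Big\{\sup_{B(z,\rho)}\|Dg_a\|_{\rm op}>L\Big\},\qquad F_{z,z'}=\{|g_1(z)-g_2(z')|\le5\delta\}.
$$

Lemma 2 gives $\mathbb P(E_{a,z})\le T^{-4}$. The vector $g_1(z)-g_2(z')$ has density at most $(d/4\pi)^{d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. So $\mathbb P(F_{z,z'})\le(6\delta)^d$.

The local lemma (Alon and Spencer, 2016, Lemma 5.1.1) states the following. Suppose events $A_i$ have a dependency graph and weights $w_i\in[0,1)$ with $\mathbb P(A_i)\le w_i\prod_{j\sim i}(1-w_j)$. Then with probability at least $\prod_i(1-w_i)$ none of them occurs.

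Call a pair $(a,z)$ a *site*. We say that $E_{a,z}$ uses the site $(a,z)$, and that $F_{z,z'}$ uses $(1,z)$ and $(2,z')$. An event depends only on the noise of $g_a$ in $D(z,2)$, for the sites $(a,z)$ that it uses. We therefore obtain a dependency graph by joining two events when they use sites $(a,z)$ and $(a,z'')$ with $\operatorname{dist}_\infty(z,z'')\le4$.

Give the two kinds of events the weights $2T^{-4}$ and $2(6\delta)^d$. Since $TV(6\delta)^d\le T^{-4}$, the events using a given site have total weight at most $4T^{-4}$. By (9), the neighbors of any event have total weight at most $8T^{-3}\le1/2$, so the lemma applies. The sum of all weights is at most $8V/T^3$. Hence the event $\mathcal G$ that no bad event occurs satisfies

$$
\mathbb P(\mathcal G)\ge\exp(-16V/T^3). \tag{10}
$$

On $\mathcal G$, both maps are $L$-Lipschitz and their images are at distance at least $5\delta-2L\rho=3\delta$.

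*Step 3: The clusters.* Let $x$ be uniform on $M$. Let $u$ consist of the first $d$ coordinates of an independent uniform point of the sphere $S^{d+3}$, so that $u$ has density proportional to $(1-|u|^2)_+$. Let $P_a$ be the law of $g_a(x)+\delta u$ given the fields. It has a compactly supported Lipschitz density.

On $\mathcal G$, the two supports are at distance at least $\delta$, and $P_a$ is a $2L$-Lipschitz image of the normalized volume of $M\times S^{d+3}$. This manifold has $\operatorname{Ric}\ge-1$ and $\lambda_1\ge3m/16$. By (4), $P_a$ is $C_1/\sqrt m$-connected for an absolute constant $C_1\ge1$.

After dilation by $\Delta/\delta$, the pair satisfies (C1) and (C2). Dilation does not change the classification problem, so we continue with the undilated pair.

*Step 4: Success is rarer than $\mathcal G$.* We first leave the fields unconditioned. Write the sample as $X_i=g_{Y_i}(x_i)+\delta u_i$, where the triples $(x_i,u_i,Y_i)$ are independent of the fields. Let $\mathcal F$ be the $\sigma$-field generated by these triples and by the noises in $\bigcup_iD(x_i,1)$. The labeled sample is $\mathcal F$-measurable.

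Let $h(y)\in[0,1]$ be the probability, given the sample, that the classifier predicts $1$ at $y+\delta u$ for a fresh $u$. Its error probability given the sample and the fields is

$$
\mathrm{err}=\frac1V\int_M\frac{1-h(g_1(x))+h(g_2(x))}2\,dx .
$$

Let $M'=M\setminus\bigcup_iD(x_i,2)$. Its volume is at least $V-nT\ge0.95V$. The fields on $M'$ are independent of $\mathcal F$, and $g_1(x)$ and $g_2(x)$ have the same law. So given $\mathcal F$, the integrand has mean $1/2$ at every $x\in M'$.

Partition $M$ into the Voronoi cells of $\mathcal Z$. Each cell lies within distance $\rho$ of its center $z$ and has volume $v_z\le T$. Let $\xi_z\in[0,v_z/V]$ be the contribution to $\mathrm{err}$ of the part of this cell inside $M'$. Then

$$
\mathrm{err}\ge\sum_z\xi_z,\qquad \mathbb E\Big[\sum_z\xi_z\,\Big|\,\mathcal F\Big]\ge0.475,\qquad\sum_z(v_z/V)^2\le T/V .
$$

Given $\mathcal F$, the variable $\xi_z$ depends only on the noises in $D(z,2)$. By (9), these variables have a dependency graph of maximum degree at most $T-1$.

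For variables $\xi_z\in[0,b_z]$ with such a graph, the sum falls below its mean by $t$ with probability at most $\exp\{-2t^2/(T\sum_zb_z^2)\}$ (Janson, 2004, Theorem 2.1). Taking $t=1/20$ and averaging over $\mathcal F$ gives

$$
\mathbb P(\mathrm{err}<0.425)\le\exp\{-V/(200T^2)\}. \tag{11}
$$

*Step 5: Conclusion.* Since $V\ge T^3$ and $T$ is large, (10) and (11) give

$$
\mathbb P(\mathrm{err}<0.425\mid\mathcal G)\le\exp\Big\{\frac{16V}{T^3}-\frac V{200T^2}\Big\}\le0.01 .
$$

Hence $\mathbb E[\mathrm{err}\mid\mathcal G]>0.4$. The event $\mathcal G$ involves only the fields, and given the fields the sample consists of independent draws from the model. So some realization of the fields in $\mathcal G$ gives error probability at least $0.4$. ∎

**Proof of Corollary 1.** A nearest-knot rule is determined by $k$ binary labels and by the signs of at most $k^2$ quadratic polynomials in the $kd$ knot coordinates. These rules therefore have VC dimension at most $Ckd\log(2k)$ (Goldberg and Jerrum, 1995).

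Let $k$ be the largest integer allowed in the statement, and assume $k\ge1$. Suppose that for every pair satisfying (C1) and (C2), some rule with at most $k$ knots has error below $0.3$. Then empirical risk minimization over these rules, with $n=\lceil Ckd\log(2k)\rceil$ labeled observations, has expected error at most $0.35$ for every pair.

Since $\Delta\ge\sigma$, we have $k\le d^d$, so $n\le Cd^3k\le C^dk$. If the constant in the corollary is small enough, this $n$ satisfies (5). That contradicts Theorem 2. ∎

**Proof of Theorem 3.** Put $\rho=\eta/(4L)$ and $b=\eta^2/400$. If $c_\eta$ is small enough, the hypothesis forces $d$ to be large in terms of $\eta$ and gives

$$
m^{Cm}\le e^{bd},\qquad 11^m(\sqrt{2m}/\rho)^{2m}\le e^{bd},\qquad (\pi e^2)^m\le e^{bd/4}.
$$

Take $M$ from Lemma 1 with $V_0=e^{bd}$. By (8), a maximal $\rho$-separated set $\mathcal Z$ has at most $e^{2bd}$ points.

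For $z,z'\in\mathcal Z$, the vector $g_a(z)-g_{a'}(z')$ has law $N(0,\omega^2I_d/d)$ for some $\omega\ge0$. If $a\ne a'$, then $\omega=\sqrt2$. If $a=a'$, then $\omega=\|\Psi(z)-\Psi(z')\|\le\sqrt2$, because $\Psi$ is nonnegative. By the chi-square tail bound, the length of this vector lies in $\omega(1\pm\eta/3)$ except with probability $2e^{-\eta^2d/72}$.

Let $\mathcal G$ be the event that all these length estimates hold and that both maps are $L$-Lipschitz. By Lemma 2 and the union bound,

$$
\mathbb P(\mathcal G^c)\le8e^{4bd-\eta^2d/72}+2e^{2bd-20d}\le e^{-bd}.
$$

Draw the fields conditionally on $\mathcal G$, and let $P_a$ be the image under $g_a$ of the normalized volume of $M$. It is $C/\sqrt m$-connected by (4). Part 2 follows from $\sqrt2\eta/3+2L\rho\le\eta$.

The map $\Psi$ is injective, since the support of $\Psi(x)$ determines $x$. It is an immersion by (6). So $g_a(x)-g_a(y)$ for $x\ne y$, and $Dg_a(x)v$ for $|v|=1$, are smooth nondegenerate Gaussian fields in $\mathbb R^d$ on parameter spaces of dimension at most $4m<d$. By Bulinskaya's lemma (Adler and Taylor, 2007, Section 11.2), almost surely they do not vanish. Hence $g_a$ is an embedding, which completes part 1.

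Finally, write $X_i=g_{a_i}(x_i)$ with $x_i$ independent and uniform on $M$. For $n\le e^{bd/4}$, the polydiscs $D(x_i,1)$ are pairwise disjoint except with probability $n^2(\pi e^2)^m/V\le e^{-bd/4}$. Given disjoint polydiscs, the unconditioned fields make $X_1,\dots,X_n$ exactly independent with law $N(0,I_d/d)$. Conditioning on $\mathcal G$ changes the law by at most $\mathbb P(\mathcal G^c)$ in total variation. The total distance is at most $e^{-bd/4}+e^{-bd}\le e^{-c_\eta d}$. ∎

**Proof of Corollary 2.** Apply the construction of Theorem 3 in $\mathbb R^s$, with $\eta=0.4$ and $m$ of order $s/\log s$. Take $J=\lfloor d/s\rfloor$ independent copies of the random pair. Let $P_a$ be the product of their $a$th members, with any remaining coordinates set to zero.

The two supports are at distance at least $\sqrt J$. Each $P_a$ is an $L$-Lipschitz image of the normalized volume of $M^J$, which has the same Ricci bound and the same $\lambda_1$ as $M$. By (4), $P_a$ is $C/\sqrt m$-connected. Since $\sqrt{Jm}\ge c\sqrt{d/\log s}$, a dilation of the pair satisfies (C1) and (C2).

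Let $n+2\le e^{cs}$, and consider the sample together with the two fresh points in the definition of $R$. Given their labels, and averaging over the random pair, the $J$ blocks of coordinates are independent. By Theorem 3, their joint law is within total variation distance $Je^{-cs}$ of a law that does not depend on the labels. This distance is at most $0.1$ because $s\ge C\log d$.

Every method therefore has expected Rand error at least $0.4$ for some pair. Decreasing $c$ gives $n^*\ge e^{cs}$. The last claim follows by taking $s=\lceil\log^2d\rceil$. ∎
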